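\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\APS}{\ensuremath{\mathsf{APS}}\xspace}
\newcommand{\MMS}{\ensuremath{\mathsf{MMS}}\xspace}
\newcommand{\MRF}{\ensuremath{\mathsf{MRF}}\xspace}
\newcommand{\XOS}{\ensuremath{\mathsf{XOS}}\xspace}

\title{A Simple Proof That APS Equals MMS\\ Under Submodular Valuations with Binary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit two fair shares for indivisible goods, the Any Price Share (\APS) and the Maximin Share (\MMS). Kulkarni, Kulkarni and Mehta proved that, with equal entitlements, the two coincide for every submodular valuation with binary marginals, that is, for every matroid rank function (\MRF). Their proof goes through the dual form of \APS and the matroid union theorem.

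We give a short proof from the definitions. An agent who is below her \APS takes the cheapest good that raises her value, and the price of that good goes up by one. A single count shows that, with $m$ goods, this stops within $m^2$ steps. The proof uses no matroid theory and no linear programming.

For agents with \MRF valuations and arbitrary entitlements, the same count gives a polynomial time algorithm, using value queries, for an exact \APS allocation of maximum social welfare. We also record a short proof of the known bound $\APS\le 2\cdot\MMS$ for \XOS valuations with binary marginals and equal entitlements.
\end{abstract}

\section{Introduction}

In fair division of indivisible goods, a set $[m]$ of goods has to be split among a set $[n]$ of agents, where agent $i$ values bundles by a monotone function $v_i$. A share based notion of fairness gives each agent a threshold that her bundle should meet. The Maximin Share (\MMS) \cite{Budish} is the largest value that all $n$ parts of a partition can reach at once. The Any Price Share (\APS) \cite{BEF} is the largest value that a $1/n$ fraction of the total price is sure to buy, however the goods are priced.

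\APS is never smaller than \MMS, and it can be larger even for additive valuations \cite{BEF}. The main theorem of Kulkarni, Kulkarni and Mehta \cite[Theorem 3.1]{KKM} is that the two are equal for submodular valuations with binary marginals, also called matroid rank functions (\MRF{}s).

Their proof caps the valuation at \APS, checks that the result is an \MRF, and tracks both shares through the capping. It then uses the linear programming dual of \APS to verify a rank inequality. The partition itself comes from a quoted result: the matroid union theorem, in the form of Edmonds' base packing theorem \cite{EdmondsPacking,Schrijver}. The reduction can be shortened, but doing so leaves the real work inside the quoted theorem, since $\APS=\MMS$ in turn implies base packing (Remark~\ref{rem:packing}). We therefore ask the following.

\medskip
\textit{Question: Is there a direct proof of $\APS=\MMS$ that is simpler than proving base packing and then reducing to it?}
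\medskip

We give such a proof by letting the agents compete for the goods in an ascending auction. It uses two facts about valuations, each with a three line proof, together with one counting lemma and the pigeonhole principle. The valuation and the set of goods are never modified, and there are no circuits, exchange arguments or augmenting paths. In summary, we prove the following, quoting no outside result.

\begin{itemize}
\item $\APS=\MMS$ for every \MRF, with equal entitlements (Theorem~\ref{thm:main}). This is the full statement of \cite[Theorem 3.1]{KKM}, and its proof is our main contribution.
\item For \MRF valuations given by value queries, and any rational entitlements, an exact \APS allocation of maximum social welfare can be found in polynomial time (Theorem~\ref{thm:compute}). For equal entitlements this is \cite[Theorem 3.2]{KKM}, which relies on the algorithm of Barman and Verma \cite{BV}. Unequal entitlements are left for further study in \cite{KKM}.
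\item $\APS\le 2\cdot\MMS$ for \XOS valuations with binary marginals, with equal entitlements (Theorem~\ref{thm:xos}). This bound also follows from \cite{CLLZ}.
\end{itemize}

\subsection{Further Related Work}

\paragraph{Proofs of base packing.}
The short proofs known to us are mainly of two kinds. Inductive proofs pass to a statement about several different matroids, and argue through restrictions and contractions. For instance, \cite[Theorems 0.21, 0.22 and Corollary 0.24]{Lason} proves a covering theorem by splitting along tight sets, derives the rank formula for a union, and then derives packing; see also \cite[Chapters 41 and 42]{Schrijver}. Exchange proofs choose an extremal family of independent sets, and study the elements that sequences of swaps along fundamental circuits can reach. They go back to Edmonds \cite{EdmondsPartition}; see \cite{Kaiser} for graphs, and \cite[Lemma 8.3]{TwoSet} for a compact version that covers by two sets. With either kind, one must still truncate the matroid and translate between ranks and prices to get $\APS=\MMS$. Our count replaces both the packing theorem and the truncation.

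\paragraph{Auctions and push--relabel.}
The ingredients of our proof are not new. Taking a cheapest good from its holder and raising its price is the step of the classical ascending auctions \cite{KC,DGS,Bertsekas}. Auctions for matroid intersection are due to Fujishige and Zhang \cite{FZ} and Shigeno and Iwata \cite{SI}, with recent versions by Blikstad and Tu \cite{BT}, Huang and Kobayashi \cite{HK}, and Terao \cite{Terao}. Cutting at an empty level is a standard device in push--relabel algorithms, which Frank and Mikl\'os \cite{FM} and Quanrud \cite{Quanrud} developed for matroid union and base packing. These works are the closest to ours in method. Push--relabel algorithms maintain invariants that tie the levels to the possible exchanges, and the auction of \cite{BT} maintains maximum weight bases. We need no invariant of this kind: we look back at the moment when each good was last sold, and compare with the price definition of \APS.

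\paragraph{Fair division with binary marginals.}
For \MRF valuations, Barman and Verma \cite{BV} compute \MMS allocations of maximum social welfare. Viswanathan and Zick \cite{VZ} optimize a range of weighted objectives by letting agents take goods from one another along transfer paths. For binary \XOS valuations, Chen, Li, Luo and Zhang \cite{CLLZ} compute $\frac12$-\APS allocations for arbitrary entitlements.

\section{Notation and Preliminaries}

\noindent\textbf{Model.}
We write $[k]$ for $\{1,\dots,k\}$. There are $n\ge1$ agents and $m\ge1$ goods. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb Z_{\ge0}$ with $v_i(\emptyset)=0$, and an entitlement $b_i>0$, where $\sum_i b_i=1$. Entitlements are \emph{equal} if every $b_i$ is $1/n$. Only this case is needed for Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Allocations.}
A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint, possibly empty, sets of goods. It is an \emph{allocation} if the sets cover $[m]$. Its \emph{social welfare} is $\sum_i v_i(A_i)$.

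\subsection{Fairness Notions}

Let $\mathcal P$ be the set of vectors $q\in\mathbb R^m_{\ge0}$ whose entries sum to $1$, and write $q(S)=\sum_{g\in S}q_g$. The two shares of agent $i$ are
\[
\APS_i=\min_{q\in\mathcal P}\ \max_{S\subseteq[m]:\ q(S)\le b_i}v_i(S),
\qquad
\MMS_i=\max_{(A_1,\dots,A_n)}\ \min_{j\in[n]}v_i(A_j),
\]
where the last maximum is over all allocations. Each share is the value of some bundle, and so is an integer.

\subsection{Valuation Functions}

The \emph{marginal} of a good $g$ over a set $S$ is $v(g\mid S)=v(S\cup\{g\})-v(S)$. A valuation has \emph{binary marginals} if all of these lie in $\{0,1\}$, in which case it is monotone. It is \emph{submodular} if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$. An \MRF is a submodular valuation with binary marginals. A valuation is \XOS if it is a pointwise maximum of additive functions.

We use two elementary facts. The pricing in the first is a variant of the one in the proof of \cite[Theorem 4.1]{KKM}.

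\begin{claim}\label{clm:price}
If $v_i$ has binary marginals and $(L,H)$ is a partition of the goods, then
\[\APS_i\le v_i(L)+b_i|H|.\]
\end{claim}
\begin{proof}
If $H=\emptyset$, this is monotonicity. Otherwise price each good of $H$ at $1/|H|$ and each good of $L$ at $0$. An affordable set has at most $b_i|H|$ goods of $H$, and each adds at most $1$ to the value of $L$.
\end{proof}

\begin{claim}\label{clm:span}
Let $v$ be an \MRF, and let $B,X$ be sets with $v(x\mid B)=0$ for all $x\in X$. Then $v(X)\le v(B)$, and $v(h\mid X)\ge v(h\mid B)$ for every good $h$.
\end{claim}
\begin{proof}
Add the goods of $X$ to $B$ one at a time. By submodularity none adds value, so $v(X)\le v(B\cup X)=v(B)$. Hence
$v(h\mid X)\ge v(h\mid B\cup X)=v(B\cup X\cup\{h\})-v(B)\ge v(h\mid B)$.
\end{proof}

\section{Submodular Valuations with Binary Marginals}

This section proves Theorem~\ref{thm:main}, and then reuses the argument for the computational Theorem~\ref{thm:compute}. All valuations in it are \MRF{}s.

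\begin{theorem}[{\cite[Theorem 3.1]{KKM}}]\label{thm:main}
If entitlements are equal and $v_i$ is an \MRF, then $\APS_i=\MMS_i$.
\end{theorem}

\noindent\textbf{Proof Idea.}
We run an auction that stops only when every agent has her \APS. If it runs for long, a gap opens between the cheap goods and the expensive ones. No agent can hold more than her proportional part of the expensive goods, so each holds exactly that part. But then no expensive good can change hands.

\smallskip
\noindent\textbf{Algorithm.}
Each agent $i$ holds a bundle $A_i$, and each good has an integer price. A good $g$ is \emph{useful} to $i$ if $v_i(g\mid A_i)=1$; in particular $g\notin A_i$. In a \emph{sale} to $i$, a cheapest good among those useful to her is taken from its holder, if it has one, and added to $A_i$. Its price then rises by $1$.

\begin{algorithm}[ht]
\caption{Ascending auction}\label{alg:auction}
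\DontPrintSemicolon
Start with all bundles empty and all prices $0$\;
\While{some agent $i$ has $v_i(A_i)<\APS_i$}{make a sale to $i$\;}
\end{algorithm}

The sale is always possible: if no good were useful to $i$, Claim~\ref{clm:span} would give $v_i(A_i)\ge v_i([m])\ge\APS_i$. Note that the bundles stay disjoint, prices never fall, and every good of positive price has a holder.

\begin{lemma}\label{lem:gap}
Suppose that at some moment of Algorithm~\ref{alg:auction} the integer $t\ge0$ is the price of no good. Let $L$ and $H$ be the sets of goods priced below and above $t$. Then $|A_i\cap H|=b_i|H|$ for every agent $i$.
\end{lemma}
\begin{proof}
Every good of $H$ has a holder and $\sum_i b_i=1$, so it is enough to show $|A_i\cap H|\le b_i|H|$ for each $i$. We may assume $A_i\cap H\ne\emptyset$. List its goods as $h_1,\dots,h_s$ in the order of their most recent sales, and let $B_r$ be the bundle of $i$ just before that sale of $h_r$.

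No good of $X_r=L\cup\{h_1,\dots,h_{r-1}\}$ was useful to $i$ at that sale. Indeed, she already held $h_1,\dots,h_{r-1}$. Also, her cheapest useful good $h_r$ cost at least $t$, while the goods of $L$ cost less than $t$. So Claim~\ref{clm:span} gives $v_i(h_r\mid X_r)=1$ for every $r$, and $v_i(X_s)\le v_i(B_s)$. Adding $h_1,\dots,h_s$ to $L$ in order, we get
\begin{equation}\label{eq:count}
v_i(L)+|A_i\cap H|\;=\;v_i(L\cup A_i)\;\le\;v_i(B_s)+1.
\end{equation}
Since $h_s$ was sold to $i$, we have $v_i(B_s)+1\le\APS_i$. By Claim~\ref{clm:price}, $\APS_i\le v_i(L)+b_i|H|$. Hence $|A_i\cap H|\le b_i|H|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose Algorithm~\ref{alg:auction} sells a good $g$ whose price is $m$. The other $m-1$ goods miss some price $t\in\{0,\dots,m-1\}$. So Lemma~\ref{lem:gap} applies just before and just after the sale, with the same set $H$, which contains $g$. This is impossible, as the buyer gains a good of $H$. Thus each good is sold at most $m$ times, and the algorithm stops within $m^2$ sales.

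Run it with $n$ agents who all have valuation $v_i$ and entitlement $1/n$. It ends with $n$ disjoint bundles, each worth at least $\APS_i$. Adding the unsold goods to any bundle shows $\MMS_i\ge\APS_i$.

Conversely, take an allocation that attains $\MMS_i$. Under any $q\in\mathcal P$, one of its $n$ bundles costs at most $1/n$. Hence $\APS_i\ge\MMS_i$.
\end{proof}

\begin{remark}\label{rem:packing}
Edmonds' base packing theorem says that a matroid on $[m]$ with rank function $v$ has $n$ disjoint bases if and only if $m-|T|\ge n\,(v([m])-v(T))$ for all $T\subseteq[m]$. Its hard direction follows from Theorem~\ref{thm:main}. Assume the inequalities, fix $q\in\mathcal P$, and build a base $B$ greedily in order of increasing price. For $T_x=\{g:q_g\le x\}$ we have $|B\setminus T_x|=v([m])-v(T_x)\le(m-|T_x|)/n$. Integrating over $x\ge0$ gives $q(B)\le1/n$. So $\MMS=\APS=v([m])$, and there are $n$ disjoint sets that each contain a base.
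\end{remark}

The termination argument did not need identical valuations or equal entitlements, so it shows that exact \APS allocations exist in that generality. A small change to the auction removes the need to know the shares, and also maximizes welfare.

\begin{theorem}\label{thm:compute}
Suppose that all valuations are \MRF{}s given by value queries, and that the entitlements are rational. An allocation of maximum social welfare in which each agent $i$ gets value at least $\APS_i$ exists, and can be computed in polynomial time.
\end{theorem}
\begin{proof}
Keep integer targets $k_i$ with $\APS_i\le k_i\le v_i([m])$, starting from $k_i=v_i([m])$. A \emph{run} begins with empty bundles and zero prices. While some agent $i$ has $v_i(A_i)<k_i$, or has a useful good of price below $m$, it makes a sale to her. Such a sale is possible because $k_i\le v_i([m])$. The run is aborted as soon as a price reaches $2m+1$, so it makes at most $2m^2+1$ sales.

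We derived \eqref{eq:count} from the definition of a sale alone, so it holds during a run for any unused price $t$. Its equality part is trivially true also when $A_i\cap H=\emptyset$.

\emph{Suppose the run is aborted.} The last sale was at price $2m$, and the other goods miss some price $t\in\{m,\dots,2m-1\}$. This defines the same sets $L,H$ just before and just after that sale. Only an agent below her target buys at a price of $m$ or more. So at both moments \eqref{eq:count} gives $|A_i\cap H|\le k_i-v_i(L)$ whenever $A_i\cap H\neq\emptyset$. If $k_i-v_i(L)\le b_i|H|$ held for all $i$, each agent would hold exactly $b_i|H|$ goods of $H$ at both moments, which is impossible. We can therefore find an agent with $k_i>v_i(L)+b_i|H|$, and for her $k_i>\APS_i$ by Claim~\ref{clm:price}. Lower $k_i$ by $1$ and start a new run. This happens at most $nm$ times, so the total time is polynomial.

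\emph{Suppose the run is not aborted.} It ends with $v_i(A_i)\ge k_i\ge\APS_i$ for all $i$. Some $t\in\{0,\dots,m\}$ is the price of no good; let $L,H$ be the corresponding sets. The goods of $L$ cost less than $m$, so they are useful to nobody. By Claim~\ref{clm:span} and \eqref{eq:count},
\[
v_i(A_i)\ge v_i(L\cup A_i)=v_i(L)+|A_i\cap H|.
\]
The welfare is thus at least $\sum_i v_i(L)+|H|$. No allocation $(Y_1,\dots,Y_n)$ has more, because $v_i(Y_i)\le v_i(L)+|Y_i\cap H|$. Giving the unsold goods to any agent completes the allocation.
\end{proof}

\section{XOS Valuations with Binary Marginals}

Claim~\ref{clm:price} also shortens the proof of \cite[Theorem 4.1]{KKM}, which gives $\APS\le2\cdot\MMS+1$ for this class. We keep the idea of that proof, which is to charge only for a few small bundles. The sharper bound below is not new, as it follows by applying \cite{CLLZ} to identical agents. It is tight by \cite[Theorem 4.2]{KKM}.

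\begin{theorem}\label{thm:xos}
If entitlements are equal and $v_i$ is \XOS with binary marginals, then $\APS_i\le2\cdot\MMS_i$.
\end{theorem}
\begin{proof}
Let $\mu=\MMS_i$, and call $S$ a \emph{block} if it is inclusion-minimal subject to $v_i(S)>\mu$. A block $S$ has value $\mu+1$, as marginals are binary. Choose an additive $f\le v_i$ with $f(S)=\mu+1$. Each $g\in S$ has $f(S\setminus\{g\})\le\mu$, and so $f(\{g\})\ge1$. Hence $|S|\le\mu+1$.

Let $H$ be the union of a maximal family of disjoint blocks, and let $L=[m]\setminus H$. The family has fewer than $n$ members by the definition of $\mu$, so $|H|<n(\mu+1)$. By maximality $L$ contains no block, so $v_i(L)\le\mu$. Claim~\ref{clm:price} now gives $\APS_i<2\mu+1$, and $\APS_i$ is an integer.
\end{proof}

\section{Conclusion}

The equality of \APS and \MMS for matroid rank functions follows from the termination of an ascending auction. Submodularity enters only through Claim~\ref{clm:span}, and the only price vectors needed to bound \APS from above are uniform on a subset of the goods. It would be interesting to know whether a similar count gives useful approximation guarantees when the marginals take more than two values.

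\begin{thebibliography}{99}\small

\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. In \emph{EC}, 2021. arXiv:2103.04304.

\bibitem{BV} S.~Barman and P.~Verma. Existence and computation of maximin fair allocations under matroid-rank valuations. In \emph{AAMAS}, 2021.

\bibitem{Bertsekas} D.~P.~Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Annals of Operations Research}, 14:105--123, 1988.

\bibitem{BT} J.~Blikstad and T.-W.~Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{CLLZ} Z.~Chen, B.~Li, Z.~Luo and J.~Zhang. On the fair allocation to asymmetric agents with binary XOS valuations. arXiv:2601.09299, 2026.

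\bibitem{DGS} G.~Demange, D.~Gale and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{EdmondsPartition} J.~Edmonds. Minimum partition of a matroid into independent subsets. \emph{Journal of Research of the National Bureau of Standards}, 69B:67--72, 1965.

\bibitem{EdmondsPacking} J.~Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. \emph{Journal of Research of the National Bureau of Standards}, 69B:73--77, 1965.

\bibitem{FM} A.~Frank and Z.~Mikl\'os. Simple push-relabel algorithms for matroids and submodular flows. \emph{Japan Journal of Industrial and Applied Mathematics}, 29:419--439, 2012.

\bibitem{FZ} S.~Fujishige and X.~Zhang. An efficient cost scaling algorithm for the independent assignment problem. \emph{Journal of the Operations Research Society of Japan}, 38(1):124--136, 1995.

\bibitem{HK} C.-C.~Huang and Y.~Kobayashi. Auction-based algorithms for matroid intersection: near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.

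\bibitem{TwoSet} \emph{Independent sets in hypergraphs with forbidden intersections and degree bounds}. Preprint, arXiv:2612.37665, 2026.

\bibitem{Kaiser} T.~Kaiser. A short proof of the tree-packing theorem. arXiv:0911.2809, 2009.

\bibitem{KC} A.~S.~Kelso and V.~P.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6):1483--1504, 1982.

\bibitem{KKM} P.~Kulkarni, R.~Kulkarni and R.~Mehta. Approximating APS under submodular and XOS valuations with binary marginals. arXiv:2312.08509, 2023.

\bibitem{Lason} M.~Laso\'n. \emph{Coloring games and algebraic problems on matroids}. PhD thesis, Jagiellonian University. arXiv:1501.00224.

\bibitem{Quanrud} K.~Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. arXiv:2303.01478, 2023.

\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

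\bibitem{SI} M.~Shigeno and S.~Iwata. A dual approximation approach to weighted matroid intersection. \emph{Operations Research Letters}, 18(3):153--156, 1995.

\bibitem{Terao} T.~Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920, 2026.

\bibitem{VZ} V.~Viswanathan and Y.~Zick. A general framework for fair allocation under matroid rank valuations. arXiv:2208.07311, 2022.

\end{thebibliography}
\end{document}
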